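\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}

\title[Decompounding with dependent white noise]{Decompounding with dependent white noise:\\ a minimax trade-off between channels and dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $J$ independent compound Poisson processes, each observed at $n$ dates with a fixed step through an additive stationary noise independent of the signal. For a jump density of Sobolev regularity $\beta$ and an ordinary smooth noise of order $a$, Garnier obtained the rate $J^{-2\beta/(2\beta+2a+1)}$ from two dates per channel and asked whether the other dates can improve the estimator. We study this question when the noise is uncorrelated, but not necessarily independent, over time. For $a>3/2$, $J\geq\beta$ and sufficiently large classes, the minimax integrated squared risk is of order
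\[
\min\big\{J^{-2\beta/(2\beta+2a+1)},\ (\log n)^{-\beta}\big\}.
\]
For every $a>1/2$, the two-date rate is optimal as long as $\log n$ is at most a certain power of $J$. With independent noise, in contrast, the risk decreases polynomially in $n$. The lower bound holds for a noise law, depending on $(J,n)$, which is known to the statistician and has the mixed moments of an i.i.d.\ Gaussian sequence up to any prescribed order.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classifications:} 62C20, 62G07, 62M10.

\tableofcontents

\section{Introduction}

\subsection{Motivation}
The model studied here involves two classical inverse problems, which we recall first.

\subsubsection*{Deconvolution}
One estimates the density of $X$ from copies of $X+\varepsilon$. The optimal rates are governed by the decay of the characteristic function $\varphi_\varepsilon$ \cite{CH,Fan,Meister}. An unknown error law can be handled with repeated measurements whose errors are independent \cite{Kot,LV,DHM}. For light-tailed signals, this independence even removes the need for $\varphi_\varepsilon$ to be free of zeros \cite{GLL,CGL}. The effect of serial dependence has been studied for the estimation of a marginal density with a known error law \cite{Kulik}.

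\subsubsection*{Decompounding}
One estimates the jump density $f$ of a compound Poisson process from discrete observations \cite{BG}. Adaptive Fourier estimators are given in \cite{DK}, and a Brownian perturbation is treated in \cite{Gug}. In these works the observed increments are independent, so that one long trajectory is as useful as many short ones.

\medskip
Garnier \cite{Garnier} combined the two problems to describe the experiment of Robert et al.\ \cite{Robert}, in which the fitness of a bacterial lineage is followed in each channel of a microfluidic device. The data are
\begin{equation}\label{eq:model}
Z^j_t=Y^j_{t\Delta}+\varepsilon^j_t,\qquad t=1,\dots,n,\quad j=1,\dots,J,
\end{equation}
where the $Y^j$ are independent compound Poisson processes with unit intensity and jumps $X$ of density $f$. The unknown noise is eliminated by comparing two dates, for instance
\begin{equation}\label{eq:ratio}
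\varphi_{Z_2}(u)=e^{\psi(u)}\varphi_{Z_1}(u),\qquad \psi(u)=\Delta(\varphi_X(u)-1).
\end{equation}
The resulting rate is $J^{-2\beta/(2\beta+2a+1)}$ when $f$ has regularity $\beta$ and $|\varphi_\varepsilon(u)|$ decays like $|u|^{-a}$. No lower bound is given in \cite{Garnier}, whose conclusion asks whether more dates can be combined to improve the estimator.

The errors in \cite{Garnier} are independent over time, but \eqref{eq:ratio} only requires them to have the same law at both dates. This robustness is a valuable feature of the method, since the fluctuations of the growth rate along a lineage need not be independent. Under independence, it is easy to gain a power of $n$ from long records (Remark \ref{rem:iid}). Our aim is to find what can be gained without it, and first of all when the noise is white in the usual second-order sense.

The sum of a random walk and a stationary sequence is also the permanent--transitory model of econometrics. Quah \cite{Quah} studied its second-order identification. Bonhomme and Robin \cite{BR} estimated the laws of the shocks when the observations are linear combinations of independent factors. We know of no minimax rate for the law of the steps when the dependence of the stationary part is constrained only through moments.

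\subsection{Main results and organisation of the article}
The step $\Delta>0$ is fixed throughout. All lower bounds require the constants that define the classes to be generous enough. In Section \ref{sec:results} we show that, for stationary uncorrelated noise with an ordinary smooth marginal of order $a>3/2$, and for $J\ge\beta$ and $n\geq2$,
\[
\inf_{\hat f}\ \sup_{f,\,\varepsilon}\ \E\|\hat f-f\|_2^2\asymp
\min\big\{J^{-2\beta/(2\beta+2a+1)},\ (\log n)^{-\beta}\big\}
\]
(Corollary \ref{cor:main}). Thus all dates but two can be discarded, at the cost of a constant factor, if and only if $\log n=O(J^{2/(2\beta+2a+1)})$. Beyond this threshold, all channels but $\lceil\beta\rceil$ can be discarded. The rate is unchanged if the law of the noise is known, and if its mixed moments agree up to a fixed order with those of i.i.d.\ Gaussian noise.

For $1/2<a\le3/2$, we prove that the two-date rate remains optimal while $\log n$ is at most a smaller power of $J$, but we do not locate the threshold. Theorem \ref{thm:other} gives the minimax rate in two further classes: white noise with a super smooth lower bound on $|\varphi_\varepsilon|$, and, for $\beta\le J\le n$, noise with possibly long memory and no condition on $\varphi_\varepsilon$.

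The main step is the construction of a least favourable noise, in Section \ref{sec:noise}. It is classical that an error with a compactly supported characteristic function erases high frequencies \cite{Meister}. Here $\varphi_\varepsilon$ may not vanish anywhere, and exponentially many observations have to be made uninformative. Our noise transmits every frequency at every single date. Nevertheless, outside an event of small probability, the high frequencies of $f$ can be seen only through statistics which involve the first few dates of a channel.

Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} the remaining questions. Auxiliary results are collected in Appendix \ref{app}.

\section{Decompounding with dependent noise}\label{sec:results}

\subsection{Notation}
We write $\varphi_V$ for the characteristic function of $V$. The torus $\T=\R/2\pi\Z$ carries its uniform probability. Functions on $\T^N$ are identified with periodic functions on $\R^N$, and $\hat F(k)=\int_{\T^N}F(x)e^{-i\langle k,x\rangle}\dd x$. The canonical basis is $(e_t)$, and $\mathbf 1=\sum_te_t$. For $v\in\R^N$ we set
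\[
\|v\|_*=\max\Big\{\Big|\sum_{t\in I}v_t\Big|:\ I\subset\{1,\dots,N\}\text{ an interval}\Big\}.
\]
The Fej\'er kernel is $K_m(x)=\sum_{|p|<m}(1-|p|/m)e^{ipx}\geq0$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\Delta$ and on the fixed parameters of each statement. They never depend on $J$, $n$, or the sizes $N$, $M$, $m$ introduced below.

\subsection{Statistical setting}
We observe \eqref{eq:model}, with $Y^j_0=0$ and $n\geq2$. The increments $D_t=Y_{t\Delta}-Y_{(t-1)\Delta}$ of a channel are i.i.d.\ with characteristic function $e^\psi$, and $|\psi|\le2\Delta$. For some $\beta,L>0$, the jump density belongs to
\[
\cF=\Big\{f\text{ a density}:\ \int_\R(1+u^2)^\beta|\varphi_X(u)|^2\dd u\le L,\quad \E X^2\le L\Big\}.
\]
The first assumption below is always in force. The others are invoked when needed.
\begin{itemize}
\item[$(H_1)$] The sequences $\varepsilon^1,\dots,\varepsilon^J$ are independent copies of a strictly stationary centred sequence $(\varepsilon_t)$, and are independent of $Y^1,\dots,Y^J$.
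\item[$(H_2)$] For a given $\gamma\in(0,1/2]$ and all $\ell\ge1$, $\E\big(\ell^{-1}\sum_{t=1}^\ell\varepsilon_t\big)^2\le\sigma^2\ell^{-2\gamma}$.
\item[$(H_3)$] For a given integer $q\ge2$, the mixed moments of $(\varepsilon_t)$ of order at most $q$ are those of an i.i.d.\ centred Gaussian sequence with variance at most $\sigma^2$.
\item[$(H_4)$] For a given $a>1/2$ and all $u$, $\ d\le(1+u^2)^a|\varphi_\varepsilon(u)|^2\le1/d$.
\item[$(H_5)$] For given $b>0$, $s\in(0,2]$ and all $u$, $\ |\varphi_\varepsilon(u)|^2\ge d\,e^{-b|u|^s}$.
\end{itemize}
For $q=2$, $(H_3)$ says that the noise is uncorrelated with variance at most $\sigma^2$. For every $q$, it implies $(H_2)$ with $\gamma=1/2$. Smaller values of $\gamma$ allow long memory with Hurst index $1-\gamma$. Assumption $(H_4)$ is the ordinary smoothness condition of \cite{Garnier}.

\subsubsection*{Construction of an estimator from two dates}
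Let $\hat R$ be the ratio of the empirical characteristic functions of $(Z_2^j)_j$ and $(Z_1^j)_j$, projected on the closed unit disc, with $\hat R=0$ where the denominator vanishes. For $m\ge1$, let $\hat f_m$ be a measurable choice of an element of $\cF$ whose exponent $\hat\psi$ minimises $\|\hat R-e^{\hat\psi}\|_{L^2[-m,m]}$ up to $J^{-1/2}$. This is a projected version of the estimator of \cite{Garnier}.

\subsubsection*{Construction of an estimator from long records}
The second estimator combines local averaging, as in \cite{JLMPV}, with a logarithmic derivative of the kind used in \cite{Kot,LV}. Put
\[
\ell_0=\Big\lfloor\frac{\gamma\log n}{40\Delta}\Big\rfloor,\qquad \ell_1=\lfloor n^{1/4}\rfloor,\qquad \tau=n^{-\gamma/8}.
\]
Cut one channel into $n'=\lfloor n/(2\ell_1+2\ell_0+1)\rfloor$ disjoint windows of $2\ell_1+2\ell_0+1$ dates. In a given window, number the central dates $1,\dots,2\ell_0+1$, and write $\bar Z_I$ for the mean over $I$. Let
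\[
T_\iota=\bar Z_{[\ell_0+1+\iota,\,2\ell_0+\iota]}-\bar Z_{[1,\ell_0]},\qquad\iota=0,1,
\]
and let $S$ be the mean of the last $\ell_1$ observations of the window minus the mean of the first $\ell_1$. Denote by $\hat G_\iota(u)$ and $\hat S_\iota(u)$ the averages over the windows of $e^{iuT_\iota}$ and $iSe^{iuT_\iota}$. Let $\hat m$ be the largest $u\le\ell_0^\gamma$ such that $|\hat G_0|\wedge|\hat G_1|\ge\tau$ on $[0,u]$, and set
\[
\tilde\psi(u)=\frac{iuZ_n}{n}+\int_0^u\Big(\frac{\hat S_1}{\hat G_1}-\frac{\hat S_0}{\hat G_0}\Big)(v)\dd v,\qquad|u|\le\hat m.
\]
Among the first $\lceil\beta\rceil$ channels, keep one with the largest $\hat m$, and define
\[
\tilde f(x)=\frac1{2\pi}\int_{-\hat m}^{\hat m}e^{-iux}\big(1+\tilde\psi(u)/\Delta\big)\dd u .
\]
For $n$ below a large constant $n_0(\gamma,\Delta)$, we set $\tilde f=0$ instead.

\subsection{Risk bounds}

\begin{theorem}\label{thm:upper}
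The following bounds hold uniformly over $f\in\cF$.
\begin{enumerate}
\item[(i)] For all $J\geq 1$ and $m\ge1$,
\[
\E\|\hat f_m-f\|_2^2\le C\Big(m^{-2\beta}+\frac1J\int_{-m}^m\frac{\dd u}{|\varphi_\varepsilon(u)|^2}\Big).
\]
\item[(ii)] Under $(H_2)$, if $J\ge\beta$, then $\E\|\tilde f-f\|_2^2\le C(\log n)^{-2\beta\gamma}$.
\end{enumerate}
\end{theorem}

Part (i) is a uniform version of \cite[Theorem 1]{Garnier}, which we prove for completeness. Part (ii) requires nothing of $\varphi_\varepsilon$. Our main result is the following converse.

\begin{theorem}\label{thm:lower}
Let $\beta>0$, $a>1/2$ and $q\ge2$. Put $\theta=2$ if $a>3/2$, and fix any $\theta\in(0,a-1/2)$ otherwise. If $L$ and $\sigma$ are large enough and $d$ is small enough, there is $c>0$ with the following property. For all $J\ge1$ and $n\ge2$, there exists a noise law satisfying $(H_1)$, $(H_3)$ and $(H_4)$ under which
\[
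\inf_{\hat f}\sup_{f\in\cF}\E\|\hat f-f\|_2^2\ge c\min\big\{J^{-2\beta/(2\beta+2a+1)},\ (\log n)^{-2\beta/\theta}\big\}.
\]
The infimum is over all estimators based on the $Jn$ observations, including those which use the law of the noise.
\end{theorem}

\subsection{Speed of convergence}
For a list of assumptions, let $\cR_{J,n}(\cdots)$ be the infimum over all estimators of the supremum of $\E\|\hat f-f\|_2^2$, taken over $f\in\cF$ and over the noise laws satisfying these assumptions. In this subsection, $L$ and $\sigma$ are large enough and $d$ is small enough. Theorem \ref{thm:upper}, with $m=J^{1/(2\beta+2a+1)}$ and $\gamma=1/2$, and Theorem \ref{thm:lower} give the following.

\begin{corollary}\label{cor:main}
Let $q\ge2$. If $a>3/2$, then uniformly in $J\ge\beta$ and $n\ge2$,
\[
\cR_{J,n}(H_3,H_4)\asymp\min\big\{J^{-2\beta/(2\beta+2a+1)},\ (\log n)^{-\beta}\big\}.
\]
If $a>1/2$ and $\theta$ is as in Theorem \ref{thm:lower}, then $\cR_{J,n}(H_3,H_4)\asymp J^{-2\beta/(2\beta+2a+1)}$ uniformly in $J\geq1$ and $2\le n\le\exp\big(J^{\theta/(2\beta+2a+1)}\big)$.
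\end{corollary}

\begin{remark}\label{rem:iid}
Dependence is essential in these results. If the errors are i.i.d.\ and $n\geq3$, the pairs $(Z_{3t+2}-Z_{3t+1},Z_{3t+3}-Z_{3t+1})$ are i.i.d.\ over $t$ and over the channels. Their marginal characteristic functions are $e^\psi|\varphi_\varepsilon|^2$ and $e^{2\psi}|\varphi_\varepsilon|^2$. The proof of Theorem \ref{thm:upper}(i) applies to these pairs, and gives the bound $C(Jn)^{-2\beta/(2\beta+4a+1)}$ under $(H_4)$. For fixed $J$, weakening independence to absence of correlation therefore turns a polynomial rate into a logarithmic one.
\end{remark}

\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(i)] Uniformly in $J\ge\beta\vee2$ and $n\ge2$,
\[
\cR_{J,n}(H_3,H_5)\asymp\min\big\{(\log J)^{-2\beta/s},\ (\log n)^{-\beta}\big\}.
\]
\item[(ii)] Uniformly in $n\geq2$ and $\beta\le J\le n$, $\ \cR_{J,n}(H_2)\asymp(\log n)^{-2\beta\gamma}$.
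\end{enumerate}
\end{theorem}

The class $(H_5)$ is one-sided, hence larger than the super smooth class of \cite{Garnier}. Table \ref{tab} compares the two classes of white noise.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c}
marginal law & rate from two dates & optimal if and only if\\ \hline\hline
$(H_4)$, $a>3/2$ & $J^{-2\beta/(2\beta+2a+1)}$ & $\log n=O\big(J^{2/(2\beta+2a+1)}\big)$\\ \hline
$(H_5)$ & $(\log J)^{-2\beta/s}$ & $\log n=O\big((\log J)^{2/s}\big)$
\end{tabular}
\medskip
\caption{Range of optimality of two dates under $(H_3)$, for $J\ge\beta\vee2$.}\label{tab}
\end{table}

\section{A least favourable noise}\label{sec:noise}

The noise is made of independent blocks of $N$ dates, where $N\geq2$ is a power of two. We fix $q$ and take the density $\kappa$ of Lemma \ref{lem:kernel}. It is even, positive and rapidly decreasing, and its first $q$ moments are those of a law $\mathcal N(0,\sigma_0^2)$. Its characteristic function $\phi$ is smooth, positive on $(-1,1)$ and zero elsewhere.

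\subsection{The basic block}
For each dyadic interval $I\subset\{1,\dots,N\}$ with $|I|\ge2$, let $\chi_I$ be the Haar vector equal to $1$ on the left half of $I$, to $-1$ on the right half, and to $0$ elsewhere. With independent variables $\zeta_0,\zeta_I,\zeta'_t$ of density $\kappa$, put
\[
\xi=N^{-\gamma}\zeta_0\mathbf 1+\sum_I|I|^{-\gamma}\zeta_I\chi_I+\sum_{t=1}^N\zeta'_te_t,\qquad\Phi(v)=\E e^{i\langle v,\xi\rangle}.
\]

\begin{lemma}\label{lem:haar}
\begin{enumerate}
\item[(a)] If $\Phi(v)\ne0$, then $\max_t|v_t|<1$ and $\|v\|_*\le C_\gamma N^\gamma$.
\item[(b)] The coordinates of $\xi$ have a common characteristic function $\phi_N\geq0$. It vanishes outside $(-1,1)$ and is at least $c$ on $[-1/2,1/2]$.
\item[(c)] For every interval $I'$, $\E(\sum_{t\in I'}\xi_t)^2\le C|I'|^{2-2\gamma}$. If $\gamma=1/2$, the mixed moments of $\xi$ of order at most $q$ are those of $\mathcal N(0,2\sigma_0^2\,\mathrm{Id})$.
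\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi(v)=\phi(N^{-\gamma}\langle v,\mathbf 1\rangle)\prod_I\phi(|I|^{-\gamma}\langle v,\chi_I\rangle)\prod_t\phi(v_t)$. Hence $\Phi(v)\ne0$ forces $|v_t|<1$, $|\langle v,\mathbf 1\rangle|<N^\gamma$ and $|\langle v,\chi_I\rangle|<|I|^\gamma$. For an interval $I'$,
\[
1_{I'}=\frac{|I'|}N\mathbf 1+\sum_I\frac{\langle1_{I'},\chi_I\rangle}{|I|}\chi_I .
\]
At most two intervals $I$ of each length contribute, and $|\langle1_{I'},\chi_I\rangle|\le|I|\wedge|I'|$. Summing a geometric series gives (a). The same two facts bound the variance in (c) by
\[
\sigma_0^2\Big(|I'|+N^{-2\gamma}|I'|^2+2\sum_{p\ge1}2^{-2\gamma p}(2^p\wedge|I'|)^2\Big)\le C|I'|^{2-2\gamma}.
\]
Moments of order at most $q$ are unchanged when the $\zeta$'s are replaced by Gaussian variables. For $\gamma=1/2$, the vectors $N^{-1/2}\mathbf 1$ and $|I|^{-1/2}\chi_I$ form an orthonormal basis, which proves the rest of (c). Finally, $\phi_N(u)=\phi(u)\phi(N^{-\gamma}u)\prod_{2\le2^p\le N}\phi(2^{-\gamma p}u)$, and $\phi(u)\ge e^{-Cu^2}$ on $[-1/2,1/2]$. This gives (b).
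\end{proof}

\subsection{Two periodic tilts}
By Lemma \ref{lem:haar}(a), $\xi$ modulo $2\pi$ is uniform on $\T^N$. For a continuous function $F$ on $\T^N$, approximation by Fej\'er means gives
\begin{equation}\label{eq:tilt}
\E\big[F(\xi)e^{i\langle v,\xi\rangle}\big]=\sum_{k\in\Z^N}\hat F(k)\Phi(v+k),
\end{equation}
where only finitely many terms are nonzero. If $F\ge0$ and $\hat F(0)=1$, multiplying the density of $\xi$ by $F$ defines a probability law, which we call the \emph{tilt} by $F$. All derivatives of $\Phi$ vanish at the nonzero points of $\Z^N$, so a tilt does not change any mixed moment.

We use one tilt to create the frequencies of the marginal law up to a level $8M$, and another to create those above it.

\begin{lemma}\label{lem:tilts}
Let $a,\theta$ be as in Theorem \ref{thm:lower}. There are $C_0>0$ and numbers $(\omega_p)_{p\in\Z}$ of modulus one, with $\omega_0=1$ and $\operatorname{Re}(\omega_p\bar\omega_{p+1})\ge0$, for which the following holds. For every integer $M\ge C_0N^{1/\theta}$, there are real continuous functions $F,H$ on $\T^N$ and a number $\rho>0$, with $\rho^2\le CM^{1-2a}$ and $N\rho^2\le1/2$, such that:
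\begin{enumerate}
\item[(a)] $F\ge0$, $\hat F(0)=1$, and $\hat F(k)=0$ if $\|k\|_*>34M$.
\item[(b)] $|H|\le1/2$, and $\hat H(k)=0$ if $|\sum_tk_t|\le4M$.
\item[(c)] Let $\mathcal I$ be a family of disjoint subsets of $\{1,\dots,N\}$. The sum of $|\hat H(k)|^2$ over those $k$ which have a nonzero coordinate in each $I\in\mathcal I$ is at most $\prod_{I\in\mathcal I}(2|I|\rho^2)$.
\item[(d)] For all $t$ and $p$, the numbers $\bar\omega_p\hat F(pe_t)$ and $\bar\omega_p\hat H(pe_t)$ lie in $[0,C(1+|p|)^{-a}]$. The first is at least $c(1+|p|)^{-a}$ if $|p|\le8M$, and so is the second if $|p|>8M$.
\end{enumerate}
If $a>3/2$, one can take $\omega_p=1$ for all $p$.
\end{lemma}

The proof is in Section \ref{sec:prooftilts}. We enlarge $C_0$ so that $M\ge2\vee C_{1/2}N^{1/2}$, which is possible since $\theta\le2$.

\subsection{The stationary sequence}
Take $\gamma=1/2$. Partition $\Z$ into consecutive blocks of length $N$, with types repeating in the order $0,1,0,2$, and translate the partition by an offset uniform on $\{1,\dots,4N\}$. Given the offset, the blocks of the noise are independent. A block of type $0$ has the law of $\xi$, a block of type $1$ is tilted by $F$, and a block of type $2$ is tilted by $1+H$.

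We call \emph{reference noise} the sequence obtained by leaving the blocks of type $2$ untilted.

\begin{proposition}\label{prop:noise}
The noise so defined satisfies $(H_1)$, $(H_3)$ and $(H_4)$, with constants $\sigma$ and $d$ independent of $N$ and $M$.
\end{proposition}

\begin{proof}
The uniform offset makes the sequence stationary. Assumption $(H_3)$ holds given the offset, by Lemma \ref{lem:haar}(c), the independence of the blocks and the invariance of moments under tilts. In \eqref{eq:tilt} with $v=ue_t$, only the terms $k=pe_t$ contribute. Averaging over the offset and using Lemma \ref{lem:tilts}(d), we get
\begin{equation}\label{eq:marginal}
\varphi_\varepsilon(u)=\sum_{p\in\Z}\omega_pc_p\,\phi_N(u+p),\qquad c_p\asymp(1+|p|)^{-a}.
\end{equation}
At most two consecutive values of $p$ contribute, and one of them has $|u+p|\le1/2$. For $x,y\ge0$ we have $x\vee y\le|x\omega_p+y\omega_{p+1}|\le x+y$. Lemma \ref{lem:haar}(b) now gives $(H_4)$.
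\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection*{Part (i)}
Let $\eta_1,\eta_2$ be the errors of the two empirical characteristic functions at $u$, so that $\E|\eta_t|^2\le1/J$. By \eqref{eq:ratio}, treating separately the cases $|\eta_1|\le|\varphi_{Z_1}|/2$ and $|\eta_1|>|\varphi_{Z_1}|/2$, we have
\[
|\hat R-e^\psi|\le4\,\frac{|\eta_1|+|\eta_2|}{|\varphi_{Z_1}|},\qquad|\varphi_{Z_1}|\ge e^{-2\Delta}|\varphi_\varepsilon|.
\]
Put $g=\hat\psi-\psi$. The definition of $\hat f_m$ and the bound $|e^\psi|\geq e^{-2\Delta}$ give
\[
\E\|e^g-1\|^2_{L^2[-m,m]}\le\frac CJ\int_{-m}^m\frac{\dd u}{|\varphi_\varepsilon(u)|^2}.
\]
The function $e^g-1$ is Lipschitz, with a constant depending only on $\Delta$ and $L$. If its norm in $L^2[-m,m]$ is below a small constant, then $|e^g-1|\le1/2$ on $[-m,m]$. As $g$ is continuous and $g(0)=0$, it is then the principal logarithm of $e^g$, and $|g|\le2|e^g-1|$. In the opposite case we use $\|g\|_2\le2\Delta\sqrt L$. In both cases $\|g\|_{L^2[-m,m]}\le C\|e^g-1\|_{L^2[-m,m]}$.

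Since $f$ and $\hat f_m$ belong to $\cF$, the frequencies $|u|>m$ contribute at most $Cm^{-2\beta}$. Parseval's identity concludes the proof.

\subsubsection*{Part (ii)}
We may suppose that $n\geq n_0$, with $n_0$ so large that $1\le\ell_0\le\ell_1$, $n'\asymp n^{3/4}$ and $n^{-\gamma/10}\ge4\tau$. We first work in one channel.

\medskip\noindent\textbf{Step 1} -- The stochastic error.
In each window, we can write
\[
T_\iota=\sum_tx^\iota_tD_t+\eta_\iota,\qquad S=\sum_tx_tD_t+\eta,
\]
where $\eta_\iota$ and $\eta$ depend only on the noise. By $(H_2)$, $\E\eta_\iota^2\le4\sigma^2\ell_0^{-2\gamma}$ and $\E\eta^2\le4\sigma^2\ell_1^{-2\gamma}$. The nonzero weights $x^0_t$ are $1/\ell_0,2/\ell_0,\dots,1,\dots,2/\ell_0,1/\ell_0$. The nonzero weights $x^1_t$ are the same, except that $1$ occurs twice. Both families are carried by the central dates, where $x_t=1$, and $0\le x_t\le1$ elsewhere.

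Given the noise, the triples $(T_0,T_1,S)$ of different windows are independent, and
\[
\E[e^{iuT_\iota}\mid\varepsilon]=\Pi_\iota(u)e^{iu\eta_\iota},\qquad
\E[iSe^{iuT_\iota}\mid\varepsilon]=\big(\Psi_\iota(u)+i\eta\big)\Pi_\iota(u)e^{iu\eta_\iota},
\]
with $\Pi_\iota(u)=\exp\sum_t\psi(ux_t^\iota)$ and $\Psi_\iota(u)=\sum_tx_t\psi'(ux^\iota_t)$. The description of the weights shows that
\[
4\tau\le e^{-4\Delta\ell_0}\le|\Pi_\iota|\le1,\qquad|\Psi_\iota|\le C\ell_1,\qquad\Psi_1(u)-\Psi_0(u)=\psi'(u)-\psi'(0).
\]
Separating the conditional variance from the conditional mean, we obtain
\[
\E|\hat S_\iota(u)-\Psi_\iota(u)\hat G_\iota(u)|^2\le C\ell_1^2/n'+\E\eta^2\le Cn^{-\gamma/2}.
\]
Moreover $\E|iZ_n/n-\psi'(0)|^2\le C/n$, and $|\hat G_\iota|\ge\tau$ on $[-\hat m,\hat m]$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:stoch}
\E\int_{-\hat m}^{\hat m}|\tilde\psi-\psi|^2\dd u\le C\ell_0^{3\gamma}n^{-\gamma/4}.
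\end{equation}

\medskip\noindent\textbf{Step 2} -- The cutoff.
Fix $0<u\le\ell_0^\gamma$, and let $\bar G_\iota=\E[\hat G_\iota\mid\varepsilon]$. By Markov's inequality, the average of $\eta_\iota^2$ over the windows is at most $u^{-2}$, except with probability at most $4\sigma^2u^2\ell_0^{-2\gamma}$. In that case, $\cos y\ge1-y^2/2$ gives $|\bar G_\iota|\ge|\Pi_\iota|/2\ge2\tau$ on $[0,u]$.

The function $\hat G_\iota-\bar G_\iota$ vanishes at $0$, and its derivative has second moment at most $C\ell_0^2/n'$ at each point. Hence
\[
\PP\Big(\sup_{[0,u]}|\hat G_\iota-\bar G_\iota|>\tau\Big)\le\frac{Cu^2\ell_0^2}{n'\tau^2}\le Cu^2\ell_0^{-2\gamma}.
\]
It follows that $\PP(\hat m<u)\le1\wedge Cu^2\ell_0^{-2\gamma}$. With $C\geq1$, this holds for every $u>0$.

\medskip\noindent\textbf{Step 3} -- Conclusion.
The $\lceil\beta\rceil$ channels are independent, so the selected cutoff is smaller than $|u|$ with probability at most $(Cu^2\ell_0^{-2\gamma})^\beta$. For this cutoff,
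\[
\E\int_{|u|>\hat m}|\varphi_X(u)|^2\dd u\le CL\,\ell_0^{-2\beta\gamma}.
\]
The stochastic error of the selected channel is at most the sum of \eqref{eq:stoch} over the $\lceil\beta\rceil$ channels, which is of smaller order. \qed

\subsection{Proof of Lemma \ref{lem:tilts}}\label{sec:prooftilts}

\noindent\textbf{Step 1} -- Choice of the parameters.
If $a>3/2$, set $a_0=\alpha=a$ and $\omega_p=1$, and let $\nu$ be the Dirac mass at $0\in\T$.

If $a\le3/2$, choose $a_0\in(\theta,a-1/2)$, and set $\alpha=(1+a_0)/2\in(1/2,1)$. Put $\omega_0=1$, and $\omega_p=\pm i^p$, $\omega_{-p}=\bar\omega_p$ for $p\ge1$. By Lemma \ref{lem:PZ}, the signs can be chosen so that both $\sum_{p\ne0}\omega_p|p|^{-a}e^{ipx}$ and $\sum_{p\ne0}\omega_p|p|^{a_0-a}e^{ipx}$ converge uniformly. Let $\nu$ be the probability on $\T$ whose density is $1$ plus a small positive multiple of the second series.

In both cases, $\bar\omega_p\hat\nu(p)\asymp(1+|p|)^{a_0-a}$. Let $y_p>0$ be proportional to $(1+|p|)^{-\alpha}$, with $\sum_py_p^2=1$. Elementary summation, with $\alpha>1$ in the first case and $1/2<\alpha<1$ in the second, gives
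\begin{equation}\label{eq:y}
\sum_p|p|^\theta y_p^2<\infty,\qquad\sum_{l\in\Z}y_ly_{l+p}\asymp\sum_{|l|\le|p|}y_ly_{l+p}\asymp(1+|p|)^{-a_0}.
\end{equation}

\medskip\noindent\textbf{Step 2} -- The function $F$.
Let $\mathbf k\in\Z^N$ have i.i.d.\ coordinates with the symmetric law $(y_p^2)$. For large $C_0$,
\begin{equation}\label{eq:walk}
\PP(\|\mathbf k\|_*>M)\le CNM^{-\theta}\le1/2.
\end{equation}
This follows from Kolmogorov's maximal inequality if $\theta=2$, and from $\|\mathbf k\|_*^\theta\le\sum_t|\mathbf k_t|^\theta$ if $\theta<1$. The same bound holds if one given coordinate is replaced by $0$. With $\mathcal K=\{k\in\Z^N:\|k\|_*\le17M\}$, define
\[
F_0(x)=\frac1{\PP(\mathbf k\in\mathcal K)}\Big|\sum_{k\in\mathcal K}y_{k_1}\cdots y_{k_N}e^{i\langle k,x\rangle}\Big|^2,\qquad F=F_0*\nu^{\otimes N}.
\]
Property (a) is immediate. Write $\mathbf k^{(t)}$ for $\mathbf k$ with its coordinate $t$ replaced by $0$. Then
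\[
\hat F_0(pe_t)=\frac1{\PP(\mathbf k\in\mathcal K)}\sum_{l\in\Z}y_ly_{l+p}\,
\PP\big(\mathbf k^{(t)}+le_t\in\mathcal K,\ \mathbf k^{(t)}+(l+p)e_t\in\mathcal K\big).
\]
If $|l|\le|p|\le8M$, the last event contains $\{\|\mathbf k^{(t)}\|_*\le M\}$. By \eqref{eq:y} and \eqref{eq:walk}, $\hat F_0(pe_t)$ lies in $[0,C(1+|p|)^{-a_0}]$, and is at least $c(1+|p|)^{-a_0}$ for $|p|\le8M$. Multiplying by $\hat\nu(p)$ proves (d) for $F$.

\medskip\noindent\textbf{Step 3} -- The function $H$.
We use a variant of the imaginary Riesz products of Salem and Zygmund \cite{SZ}. Let
\[
r(x)=\sum_{|p|>8M}\omega_p|p|^{-a}e^{ipx},\qquad\rho=\|r\|_{L^2(\T)}.
\]
Then $r$ is real and continuous, and $\rho^2\le CM^{1-2a}$. For large $C_0$ we have $|r|\le1$, and $N\rho^2\le1/2$ because $\theta<2a-1$. The function $g=\sqrt{1-r^2}+ir$ has modulus one, and its mean $\mu$ lies in $[1-\rho^2,1]$.

The kernel $V=2K_{8M}-K_{4M}$ satisfies $\|V\|_1\le3$ and $0\le\hat V\le1$. Its coefficients equal $1$ for $|p|\le4M$ and $0$ for $|p|\ge8M$. Define
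\[
G(x)=\operatorname{Im}\prod_{t=1}^Ng(x_t),\qquad H(x)=\frac18\Big(G(x)-\int_\T V(y)G(x-y\mathbf 1)\dd y\Big).
\]
Then $|H|\le1/2$ and $\hat H(k)=\frac18\big(1-\hat V(\sum_tk_t)\big)\hat G(k)$, which proves (b). Integrating $G$ over all coordinates but $x_t$ gives $\mu^{N-1}r(x_t)$, and $1/2\le\mu^{N-1}\le1$. This proves (d) for $H$.

Finally, the numbers $|\hat g(p)|^2$ form a probability on $\Z$ with mass $\mu^2$ at $0$. For the function $\prod_tg(x_t)$ and for its conjugate, the sum in (c) therefore equals $\prod_{I\in\mathcal I}(1-\mu^{2|I|})$. By the triangle inequality in $\ell^2$, the sum for $G$ is no larger. Since $|\hat H|\le|\hat G|$ and $1-\mu^{2|I|}\le2|I|\rho^2$, (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}
Let $N\geq2$ be the smallest power of two such that
\begin{equation}\label{eq:N}
Jn\,e^{-\Delta N/2}\le1/8.
\end{equation}
Set $M=\lceil C_0N^{1/\theta}\vee J^{1/(2\beta+2a+1)}\rceil$ and $m=100M$. Since $N\asymp\log(Jn)$,
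\begin{equation}\label{eq:m}
m\asymp J^{1/(2\beta+2a+1)}\vee(\log n)^{1/\theta}.
\end{equation}
We use the noise of Proposition \ref{prop:noise}, and show that the risk is at least $cm^{-2\beta}$.

\medskip\noindent\textbf{Step 1} -- A family of jump densities.
For $l=1,\dots,m$ and $z\in\R^m$, put
\[
h_l(x)=m^{-1/2}\cos(4mx)K_m(x-2\pi l/m),\qquad h^z=\sum_lz_lh_l,\qquad f_z=\kappa\,(1+h^z/2).
\]
The frequencies $p$ of $h^z$ satisfy $3m<|p|<5m$. Writing $|z|$ for the Euclidean norm, we have
\begin{equation}\label{eq:riesz}
\|h^z\|_\infty\le\sqrt m\max_l|z_l|,\qquad\tfrac14|z|^2\le\|h^z\|^2_{L^2(\T)}\le\tfrac12|z|^2.
\end{equation}
The first bound holds because the $m$ translates of $K_m$ sum to $m$. For the second, write
\[
\|h^z\|_{L^2(\T)}^2=\frac1{2m}\sum_{|p|<m}\Big(1-\frac{|p|}m\Big)^2\Big|\sum_lz_le^{-2\pi ipl/m}\Big|^2,
\]
group $p$ with $p-m$, and use $\frac12\le(1-x)^2+x^2\le1$ on $[0,1]$.

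Let $\delta=\frac12m^{-\beta-1/2}$ and $z\in[-\delta,\delta]^m$. Then $|h^z|\le m^{-\beta}/2$, and the Fourier transform of $\kappa h^z$ is supported in $\{3m\le|u|\le5m\}$. Thus $\kappa(1+h^z)$ and $f_z$ are densities, and $f_z\in\cF$ when $L$ exceeds a constant depending on $\beta$ and $q$. As $\kappa$ is bounded below on $[-\pi,\pi]$,
\begin{equation}\label{eq:sep}
\|f_z-f_{z'}\|_2^2\ge c|z-z'|^2,\qquad z,z'\in\R^m.
\end{equation}

\medskip\noindent\textbf{Step 2} -- Anchors.
In Steps 2 to 4 we consider one channel, and write $Z=(Z_1,\dots,Z_n)$. A jump of density $f_z$ can be drawn by tossing a fair coin. It is either \emph{fixed}, with density $\kappa$, or \emph{perturbed}, with density $\kappa(1+h^z)$. Let $A_t$ and $B_t$ count the fixed and the perturbed jumps in $D_t$, for $1\le t\le n$. They are independent Poisson variables of mean $\Delta/2$. We call \emph{configuration} the collection formed by these counts and the offset of the noise. Its law does not depend on $z$, and we reveal it to the statistician.

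A date $t\ge1$ is an \emph{anchor} if $t>n$ or $A_t\ge1$. Let $t^+$ be the first anchor $\ge t$. Let $t^-$ be the last anchor $\le t$, with $t^-=0$ if there is none. In particular, $1^+$ is the first anchor. The configuration is \emph{good} if every block contained in $[1,\infty)$ contains an anchor. This fails with probability at most $ne^{-\Delta N/2}$. We fix a good configuration, and all laws below are conditional on it.

Let $\QQ_z$ be the joint law of the jumps and the reference noise, and let $\Phi^\circ$ be the joint characteristic function of this noise. By \eqref{eq:tilt} and Lemmas \ref{lem:haar}(a) and \ref{lem:tilts}(a), if $\Phi^\circ(v)\ne0$, then the restriction $v'$ of $v$ to a block satisfies
\begin{equation}\label{eq:support}
\|v'\|_*\le35M\ \text{ (type 1)},\qquad\|v'\|_*\le M\ \text{ and }\ \max_t|v'_t|<1\ \text{ (types 0 and 2)}.
\end{equation}
Extend $v\in\R^n$ by zero to $\Z$, and put $w_t=\sum_{t'\ge t}v_{t'}$. Then $\langle v,Z\rangle=\sum_{t=1}^nw_tD_t+\langle v,\varepsilon\rangle$. For a finitely supported integer sequence $k$ carried by the blocks of type $2$,
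\begin{equation}\label{eq:cf}
\E_{\QQ_z}\big[e^{i\langle v,Z\rangle+i\langle k,\varepsilon\rangle}\big]=\Phi^\circ(v+k)\prod_{t=1}^n\phi(w_t)^{A_t}\phi^z(w_t)^{B_t},
\end{equation}
where $\phi^z$ is the characteristic function of a perturbed jump. Call $(v,k)$ \emph{admissible} if $\Phi^\circ(v+k)\ne0$ and $|w_t|\le1$ at every anchor. If $(v,k)$ is not admissible, \eqref{eq:cf} vanishes. This remains true if we insert any bounded function of the perturbed jumps in the expectation.

\begin{lemma}\label{lem:anchor}
Let $(v,k)$ be admissible and $t\geq1$.
\begin{enumerate}
\item[(a)] If $k=0$ on $[t,t^+)$, or if $t\ge1^+$ and $k=0$ on $[t^-,t)$, then $|w_t|<m$.
\item[(b)] Let $k'$ be the restriction of $k$ to a block of type $2$. If $\hat H(k')\neq0$, then $k'$ has a nonzero coordinate in $[1,1^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The interval in question contains no anchor, except possibly its first point. As the configuration is good, it meets at most two blocks. By \eqref{eq:support}, $w_t$ differs by at most $70M$ from the value of $w$ at an anchor.

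(b) By \eqref{eq:support}, $k$ vanishes wherever $v$ does, so it is supported in $[1,n]$. Suppose that the first point $t_0$ of the support of $k'$ satisfies $t_0\ge1^+$. The anchor $t_0^-$ then lies in the block of $k'$ or in the preceding one. The following block contains an anchor $t_1$. Both neighbouring blocks have type $0$, so
\[
\Big|\sum_tk'_t\Big|=\Big|\sum_{t_0^-\le t<t_1}(v_t+k_t)-\big(w_{t_0^-}-w_{t_1}\big)\Big|\le3M+2\le4M.
\]
This contradicts Lemma \ref{lem:tilts}(b).
\end{proof}

\noindent\textbf{Step 3} -- The likelihood.
We have $\phi^z=\phi$ on $[-m,m]$. By \eqref{eq:cf} and Lemma \ref{lem:anchor}(a) with $k=0$, the law $Q$ of $Z$ under $\QQ_z$ does not depend on $z$. For the same reason, $Z$ still has law $Q$ if one of the perturbed jumps is given the density $\kappa$.

The true law of $Z$ is obtained by multiplying $\QQ_z$ by $\prod_{\cB'}(1+H(\varepsilon_{\cB'}))$, where $\cB'$ ranges over the blocks of type $2$ which meet $[1,n]$. Expand this product, and then each $H$ as in \eqref{eq:tilt}. By Lemma \ref{lem:anchor}(b), a term containing $H(\varepsilon_{\cB'})$ contributes nothing to the characteristic function of $Z$ unless $\cB'$ meets $[1,1^+)$.

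The interval $[1,1^+)$ meets at most two consecutive blocks, hence at most one of type $2$. If it meets none, the true law of $Z$ is $Q$ and carries no information on $z$. Otherwise, call this block $\cB$, note that $\cB\subset(-\infty,2N]$, and write $H$ for $H(\varepsilon_\cB)$. The true law of $Z$ has the density
\[
\Lambda_z=1+\E_{\QQ_0}\Big[H\prod_U\big(1+h^z(U)\big)\,\Big|\,Z\Big]
\]
with respect to $Q$, where $U$ ranges over the perturbed jumps. The product is positive and has conditional mean $1$, so $\Lambda_z\ge1/2$. Moreover, $\Lambda_z$ is a polynomial in $z$ with bounded coefficients, and
\begin{equation}\label{eq:score}
\frac{\partial\Lambda_z}{\partial z_l}=\sum_U\E^U\big[H\,h_l(U)\mid Z\big].
\end{equation}
Here $\E^U$ refers to $\QQ_z$ modified so that the jump $U$ has density $\kappa$.

\medskip\noindent\textbf{Step 4} -- The Fisher information.
Fix a perturbed jump $U$, belonging to the increment $D_t$. As in \eqref{eq:cf}, for $p\in\Z$,
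\begin{equation}\label{eq:cfU}
\E^U\big[e^{i\langle v,Z\rangle+i\langle k,\varepsilon\rangle+ipU}\big]\ne0
\quad\Longrightarrow\quad(v,k)\text{ is admissible and }|w_t+p|<1 .
\end{equation}
If $p$ is a frequency of $h_l$, the last inequality gives $|w_t|>m$. Put
\[
\mathcal I_t=\{[t,t^+)\}\quad\text{if }t<1^+,\qquad
\mathcal I_t=\{[1,1^+),\,[t^-,t),\,[t,t^+)\}\quad\text{if }t\ge1^+.
\]
The intervals of $\mathcal I_t$ are disjoint. Let $H_t$ be the part of the Fourier series of $H$ made of those $k$ which have a nonzero coordinate in each of them. It is a finite combination of partial integrals of $H$, hence continuous. By Lemma \ref{lem:anchor} and \eqref{eq:cfU}, $\E^U[(H-H_t)h_l(U)e^{i\langle v,Z\rangle}]=0$ for every $v$. We may therefore replace $H$ by $H_t$ in the term of \eqref{eq:score} indexed by $U$.

Let $\Gamma_t=1+t^+-t^-$. Under $\E^U$, the vector $\varepsilon_\cB$ is uniform modulo $2\pi$. Lemma \ref{lem:tilts}(c) gives
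\begin{equation}\label{eq:Ht}
\E^UH_t^2\le2\Gamma_1\rho^2\quad\text{if }t<1^+,\qquad\E^UH_t^2\le8\Gamma_1\Gamma_t^2\rho^6\quad\text{if }t\ge1^+.
\end{equation}

It remains to sum over $l$ without losing a factor $m$. We have $H_t=0$ unless $[t,t^+)$ meets $\cB$. In that case $t\le2N$, and $[t,t^+)$ meets no block of type $1$. If $(v,0)$ is admissible, \eqref{eq:support} then gives $|w_t|\le1+t^+-t$. By \eqref{eq:cfU} with $k=0$,
\[
\E^U[e^{ipU}\mid Z]=0\qquad\text{for }|p|\ge t^+-t+2 .
\]
Hence the conditional law of $U$ modulo $2\pi$ has a density on $\T$ bounded by $2(t^+-t)+3\le3\Gamma_t$. By the Cauchy--Schwarz inequality and \eqref{eq:riesz},
\[
\sum_{l=1}^m\E^U[H_th_l(U)\mid Z]^2=\sup_{|z'|=1}\E^U[H_th^{z'}(U)\mid Z]^2\le3\Gamma_t\,\E^U[H_t^2\mid Z].
\]

We now apply the triangle inequality in $L^2(Q;\R^m)$ to \eqref{eq:score}. With \eqref{eq:Ht} and $\Lambda_z\geq1/2$, it shows that the Fisher information matrix of the channel has trace at most $CW^2$, for every $z$, where
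\[
W=\rho\,\Gamma_1\sum_{t<1^+}B_t+\rho^3\sum_{t\le2N\wedge n}B_t\,\Gamma_1^{1/2}\Gamma_t^{3/2}.
\]
This formula defines $W$ for every configuration, good or not. The $B_t$ are independent of the anchors, and the $\Gamma_t$ have geometric tails, uniformly in $t$ and $n$. Since $N\rho^2\le1/2$, averaging over the configuration gives
\begin{equation}\label{eq:W}
\E W^2\le C(\rho+N\rho^3)^2\le C\rho^2\le Cm^{1-2a}.
\end{equation}

\medskip\noindent\textbf{Step 5} -- Conclusion.
By \eqref{eq:N}, \eqref{eq:W} and Markov's inequality, with probability at least $1/2$ all $J$ configurations are good and $\sum_jW_j^2\le CJm^{1-2a}$. Given the configurations, the channels are independent, so their Fisher informations add.

Let $\hat f$ be any estimator, and let $f_{\hat z}$ be its orthogonal projection on the affine space $\{f_z:z\in\R^m\}$. Draw $z$ from the prior of Lemma \ref{lem:VT}, independently of the configurations, and apply that lemma conditionally on them. With \eqref{eq:sep}, we obtain
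\[
\sup_{f\in\cF}\E\|\hat f-f\|_2^2\ge\frac{c\,m^2}{Jm^{1-2a}+m^{2\beta+2}}\ge c\,m^{-2\beta},
\]
because $J\le m^{2\beta+2a+1}$. The theorem follows from \eqref{eq:m}. \qed

\subsection{Proof of Theorem \ref{thm:other}}
The upper bounds follow from Theorem \ref{thm:upper}, with $m=1\vee(\log J/(2b))^{1/s}$ in its first part.

For the lower bounds, define $N$ by \eqref{eq:N}, and let $m=100M$ with $M$ chosen below. We compare $f_0$ and $f_z$ for $z=(\delta,\dots,\delta)$, as defined in Section \ref{sec:prooflower}. By \eqref{eq:sep}, $\|f_z-f_0\|_2^2\ge cm^{-2\beta}$. If the two laws of the data are at total variation distance at most $1/4$, Le Cam's two-point bound shows that the risk is at least $cm^{-2\beta}$.

\subsubsection*{Part (i)}
Apply the construction of Section \ref{sec:noise} with $a=2$ and
\[
M=\big\lceil C_0N^{1/2}\vee(4b^{-1}\log J)^{1/s}\big\rceil\asymp(\log J)^{1/s}\vee(\log n)^{1/2},
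\]
where we used $s\le2$. In each channel, independently, use the noise of Proposition \ref{prop:noise} with probability $1/(8J)$, and the reference noise otherwise. This mixture satisfies $(H_1)$ and $(H_3)$.

As $\omega_p=1$, both components have nonnegative marginal characteristic functions. By \eqref{eq:marginal}, the first is at least $c/(1+u^2)$ everywhere. The same computation gives this bound for the second when $|u|\le8M$. For $|u|>8M$ we have $1/J\ge e^{-b|u|^s/4}$. Hence $\varphi_\varepsilon(u)\ge ce^{-b|u|^s/4}/(1+u^2)$ for all $u$, which implies $(H_5)$.

With probability at least $3/4$, all channels have the reference noise and a good configuration. By Step 3 of Section \ref{sec:prooflower}, the conditional laws of the data under $f_0$ and $f_z$ then coincide.

\subsubsection*{Part (ii)}
Leave all blocks untilted, use the given value of $\gamma$, and take $M=\lceil2\vee C_\gamma N^\gamma\rceil$. Since $J\le n$, we have $M\asymp(\log n)^\gamma$. Assumption $(H_2)$ follows from Lemma \ref{lem:haar}(c), the independence of the blocks and the superadditivity of $x\mapsto x^{2-2\gamma}$.

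Property \eqref{eq:support} still holds, and with it Lemma \ref{lem:anchor}(a) for $k=0$. The conditional laws under $f_0$ and $f_z$ therefore coincide when all configurations are good, an event of probability at least $7/8$. \qed

\section{Conclusion and perspectives}\label{sec:conclusion}

Comparing two dates across channels requires no assumption on the serial dependence of the noise. We have shown that, for ordinary smooth noise, the rate of this method cannot be improved uniformly over white noises unless the records are exponentially long in a power of $J$. A procedure which gains a power of $n$ must rely on more than the mixed moments of the noise up to a fixed order.

Several questions remain. For $1/2<a\le3/2$, our bounds do not match once $\log n$ exceeds the range of Corollary \ref{cor:main}. Our least favourable noise depends on $(J,n)$ and uses blocks of length of order $\log(Jn)$, so the results do not cover classes with a uniform mixing rate. Finally, we have kept $\Delta$ fixed, and it would be interesting to determine the value of additional dates when $\Delta\to0$.

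\appendix
\section{Useful lemmas}\label{app}

\begin{lemma}\label{lem:kernel}
For every integer $q\ge2$, there is an even, positive probability density $\kappa$ in the Schwartz class whose first $q$ moments are those of a law $\mathcal N(0,\sigma_0^2)$, and whose characteristic function $\phi$ is positive on $(-1,1)$ and zero elsewhere.
\end{lemma}

\begin{proof}
Take a smooth even function which is positive on $(-1/2,1/2)$ and zero elsewhere. Its normalised autocorrelation $\phi_*$ is a smooth even characteristic function, positive on $(-1,1)$ and zero elsewhere. Let $P(u)$ be the Taylor polynomial of order $q$ of $1/\phi_*$ at $0$, plus $Au^{4q}$. This polynomial is even and $P(0)=1$. For $A$ large, it is positive on both the real and the imaginary axes.

Let $\mathsf g$ be a standard normal variable. The inverse Fourier transform of $P(u)e^{-\sigma_0^2u^2/2}$ at $x$ is the density of $\mathcal N(0,\sigma_0^2)$ multiplied by $\E P(\mathsf g/\sigma_0-ix/\sigma_0^2)$. The real polynomial $y\mapsto\E P(\mathsf g/\sigma_0-iy)$ has the same leading term as $P(iy)$, and its coefficients converge to those of $P(iy)$ as $\sigma_0\to\infty$. It is therefore positive on $\R$ for large $\sigma_0$.

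For such $\sigma_0$, the function $\phi(u)=\phi_*(u)P(u)e^{-\sigma_0^2u^2/2}$ is the characteristic function of a positive density. It is smooth, has the required support, and equals $e^{-\sigma_0^2u^2/2}+O(|u|^{q+1})$ near $0$.
\end{proof}

\begin{lemma}[Paley--Zygmund, see {\cite[Chapter V, Section 8]{Zyg}}]\label{lem:PZ}
If $\sum_{p\ge1}|c_p|^2(\log p)^2<\infty$, then $\sum_{p\ge1}\pm c_pe^{ipx}$ converges uniformly for almost every choice of independent uniform signs.
\end{lemma}

\begin{lemma}[Van Trees inequality, see \cite{GL}]\label{lem:VT}
Consider a model indexed by $z\in[-\delta,\delta]^m$. Suppose that its densities, with respect to some probability, are bounded away from zero and are polynomials in $z$ with bounded coefficients. Let $I(z)$ be the Fisher information matrix. If $z$ has the prior density $\prod_l\delta^{-1}\cos^2(\pi z_l/(2\delta))$, then every estimator $\hat z$ satisfies
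\[
\E|\hat z-z|^2\ge\frac{m^2}{\sup_z\operatorname{tr}I(z)+\pi^2m/\delta^2}.
\]
\end{lemma}

\end{document}
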